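\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\theoremstyle{plain}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{crllr}[thrm]{Corollary}
\newtheorem{prpstn}[thrm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfntn}[thrm]{Definition}

\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\G{\mathcal{G}}
\def\X{\mathcal{X}}
\def\Lev{\mathcal{L}}
\def\Sm{\mathcal{S}_m}
\def\Poi{(\mathcal{P})}
\def\NB{(\mathcal{NB})}
\def\GG{(\mathcal{GG})}
\def\EF{(\mathcal{EF})}
\def\hs{\hat{s}}
\def\mh{\hat{m}}
\def\eps{\varepsilon}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\crit}{crit}
\DeclareMathOperator{\ex}{ex}

\begin{document}

\title{\bf Robust segmentation by maximum likelihood: a Hellinger oracle
inequality for a length-dependent penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}
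\maketitle

\begin{abstract}
We study segmentation with the ordinary Poisson or negative binomial
likelihood (with known dispersion) when the observations are independent
but otherwise arbitrary. All partitions are allowed, and a segment $J$ is
charged $\beta\log|J|+\kappa$. For every $\beta>1$ and $\kappa$ large
enough, the estimator satisfies an oracle inequality in which both the
risk and the bias are squared Hellinger distances. Its constant depends
neither on the sample size nor on the rates. Thus an outlier of any size
costs only a constant, provided that its position is independent of the
clean data. The estimator is computed exactly in quadratic time. The
result also holds for Gaussian and gamma likelihoods with known variance
or shape, and for any regular one-parameter exponential family if the
levels of the oracle lie in a fixed compact set. In the count models the
inequality fails if $\beta<1$, if a growing minimal segment length is
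imposed, or if one chooses, by any rule, among the best segmentations of
each size.
\end{abstract}

\section*{Introduction}

Let $Y_1,\dots,Y_n$ be independent observations with distributions
$s_1,\dots,s_n$, for instance the numbers of RNA-seq reads starting at the
successive positions of a chromosome. Segmentation methods fit a model
$$
Y_t\sim\G(u_t),\qquad 1\le t\le n,
$$
where $\G(x)$ is, say, the Poisson or negative binomial distribution with
mean $x$, and $u$ is constant on the segments of an unknown partition $m$.
For these two families, Cleynen and Lebarbier \cite{CL13} study a
penalized maximum-likelihood estimator $\hs$ and give a bound of the form
\begin{equation}\label{old}
\E[h^2(s,\hs)]\le C\inf_m\Big\{K(s,\Sm)+|m|\log\frac{en}{|m|}\Big\}+C'.
\end{equation}
Here $\Sm$ is the model attached to $m$, and $h^2$ and $K$ are the squared
Hellinger distance and the Kullback-Leibler divergence, summed over
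positions. They assume that every $s_t$ belongs to the family, that the
parameters are bounded above and below, and that all segments have length
at least of order $(\log n)^2$. Other exponential families are treated in
\cite{CL14} under similar conditions.

The two sides of (\ref{old}) measure errors differently. An aberrant count
contributes at most $1$ to $h^2$, but an arbitrarily large amount to $K$.
This matters for sequencing data: in the application of \cite{CL13}, the
Poisson criterion turns many extreme counts into very short segments. The
mismatch is usual for penalized likelihood \cite{BBM}, and in general it
cannot be removed, since maximum likelihood is unstable under small
Hellinger perturbations \cite{Birge06}. Estimators based on robust tests
were designed for this reason \cite{Birge06,BB09,BBS}. The results closest
to ours are those of Baraud and Chen \cite{BC} and Chen \cite{Chen24}. They
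obtain oracle inequalities with Hellinger bias and universal constants for
$\rho$-estimators in one-parameter exponential families. These estimators
solve a min-max problem, and in the application to change-points
\cite{Chen22} the selection is made among the outputs of other algorithms.

The change-point literature has also dealt with outliers by modifying the
criterion. Fearnhead and Rigaill \cite{FR} show that with an unbounded
loss one extreme value creates spurious change-points, and they recommend
bounded losses. Other methods use robust local means \cite{LY}, or add
sparse outlier parameters \cite{KC}, a device known from regression
\cite{SO}.

We show that, for the Hellinger risk, the likelihood needs no
modification. We maximize it over all partitions with the penalty
\begin{equation}\label{pen}
\pen(m)=\sum_{J\in m}\big(\beta\log|J|+\kappa\big),
\qquad \beta>1,\quad \kappa\ge\kappa_0(\beta).
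\end{equation}
For the Poisson likelihood, and the negative binomial one with known
dispersion, we prove that for arbitrary independent counts
\begin{equation}\label{new}
\E[h^2(s,\hs)]\le C\inf_m\Big\{h^2(s,\Sm)+\sum_{J\in m}\log(e|J|)\Big\},
\end{equation}
where $C$ depends only on $\beta$, $\kappa$ and the dispersion. Up to a
constant, the right-hand side never exceeds that of (\ref{old}). With an
additional $\log n$, the bound also holds on each interval, whatever the
data outside it.

The estimator is robust because it can select outliers as segments. Either
it isolates a group of outliers, or they are too small to move the mean of
their segment much. This does not follow from the usual oracle
inequalities: comparing with the partition that isolates $k$ outliers
gives a term $k\log(en/k)$, while (\ref{new}) gives $k$. Moreover, the
claim is false for the usual penalties. Any procedure that first computes
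the best segmentation of each size and then selects a size can lose a
factor $\log n/\log\log n$ in the Poisson case, and $\log n$ in the
negative binomial case. Terms in $\log|J|$ are not new in themselves. They
appear in \cite{DLR,ZS}, together with a charge of order $\log n$ per
change-point, and with the opposite sign in \cite{VFLR}. What matters in
(\ref{pen}) is that $n$ does not appear, so that closely spaced outliers
are cheap to isolate.

Section \ref{framework} defines the estimator and states the risk bounds.
Section \ref{expo} gives the exponential bounds that we need. Section
\ref{appli} presents the counterexamples and an application to
contaminated data. The main theorems are proved in Section \ref{proofs},
and two computations are postponed to Section \ref{app}.

\section{Model Selection Procedure}\label{framework}

\subsection{Penalized maximum-likelihood estimator}

Let $(\G(x))_{x\in\X^\circ}$ be a non-degenerate natural exponential
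family on the real line which is regular, that is, whose natural parameter
set is open. It is indexed by its mean $x$, which ranges over an open
interval $\X^\circ$, and $V(x)$ denotes its variance. We obtain $\X$ by
adding to $\X^\circ$ the endpoints that are atoms of the family. For such
an endpoint, $\G(x)$ is the Dirac mass at $x$. The observations take their
values in $\X$.

The Kullback-Leibler divergence between $\G(x)$ and $\G(z)$ is
$$
K(x,z)=\int_z^x\frac{x-w}{V(w)}\,dw,
$$
a convex function of $x$. Up to a term that does not depend on
$u\in\X^n$, the negative log-likelihood is $\gamma(u)=\sum_tK(Y_t,u_t)$.
If $\bar Y_B$ is the mean of the data over a set $B$, then
\begin{equation}\label{pyth}
\sum_{t\in B}K(Y_t,x)=\sum_{t\in B}K(Y_t,\bar Y_B)+|B|\,K(\bar Y_B,x).
\end{equation}
We put $h^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2\le1$ and identify $x$
with $\G(x)$, so that $2h^2(x,z)\le K(x,z)$. For an interval $I$ we write
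$h_I^2(s,u)=\sum_{t\in I}h^2(s_t,u_t)$, and we omit $I$ when
$I=\{1,\dots,n\}$. Intervals are intervals of integers, and all partitions
are partitions into intervals.

\begin{dfntn}
For a partition $m$, let $\hs_m$ be equal to $\bar Y_J$ on each $J\in m$.
Let $\mh$ be any minimizer of $\gamma(\hs_m)+\pen(m)$ over all partitions
of $\{1,\dots,n\}$, with $\pen$ given by (\ref{pen}). The penalized
maximum-likelihood estimator is $\hs=\hs_{\mh}$.
\end{dfntn}

The criterion is a sum over segments, so dynamic programming
\cite{Jackson} finds $\mh$ with $O(n^2)$ evaluations of a segment cost.

\begin{dfntn}
The model $\Sm$ is the set of vectors that are constant on each segment of
$m$ and take their values in $\Lev$, in one of the following four cases.
\begin{center}
\begin{tabular}{lll}
$\Poi$ & Poisson, $V(x)=x$, & $\Lev=[0,\infty)$;\\
$\NB$ & negative binomial, $V(x)=x+x^2/\phi$, $\phi$ known,
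 & $\Lev=[0,\infty)$;\\
$\GG$ & Gaussian or gamma, variance or shape known, & $\Lev=\X$;\\
$\EF$ & any family as above, & $\Lev\subset\X^\circ$ compact.
\end{tabular}
\end{center}
\end{dfntn}

We call $\Poi$ and $\NB$ the count models, and treat $\Poi$ as the case
$\phi=\infty$. The set $\Lev$ restricts only the oracle, and plays no role
in the estimator. Throughout, $c$ and $C$ are positive constants that may
change from line to line. They depend only on $\beta$, $\kappa$, the
family and, in case $\EF$, on $\Lev$.

\subsection{Choice of the penalty function}

Given $\beta>1$, fix $\eps\in(0,1]$ and $\lambda$ with
$1/\beta<\lambda<1/(1+3\eps)$, and set
\begin{equation}\label{kappa}
M=\frac{1+\lambda(1+3\eps)}{1-\lambda(1+3\eps)},\qquad
\kappa_0(\beta)=\beta\log2+\frac1\lambda
\log\Big(2M\sum_{\ell\ge1}\ell^{-\lambda\beta}\Big).
\end{equation}
This threshold exceeds $1$ and does not depend on the family. For example,
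$\lambda=0.8$ and $\eps=1/120$ show that $\beta=2$, $\kappa=7$ is
admissible. We set $\rho_I=0$ if $I=\{1,\dots,n\}$, and
$\rho_I=2(\beta\log n+\kappa)$ for any other interval.

\subsubsection*{Main result}

\begin{thrm}\label{main}
Consider one of the four cases above, with $\beta>1$ and
$\kappa\ge\kappa_0(\beta)$. Let $I$ be an interval such that the $Y_t$,
$t\in I$, are independent, with arbitrary distributions $s_t$ on $\X$.
For every partition $m$ of $I$, every $u\in\Sm$ and every $x>0$, with
probability at least $1-e^{-x}$,
$$
h_I^2(s,\hs)\le C\big\{h_I^2(s,u)+\pen(m)+\rho_I+x\big\}.
$$
\end{thrm}

Taking $I=\{1,\dots,n\}$, integrating in $x$ and using the concavity of
the logarithm, we get the oracle inequality.

\begin{crllr}\label{oracle}
Under the same conditions, if $Y_1,\dots,Y_n$ are independent, then
(\ref{new}) holds, with $h^2(s,\Sm)=\inf_{u\in\Sm}h^2(s,u)$. In
particular,
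$$
\E[h^2(s,\hs)]\le C\inf_m\Big\{h^2(s,\Sm)+|m|\log\frac{en}{|m|}\Big\}.
$$
\end{crllr}

The last term is the usual price of an unknown partition \cite{Leb05}. For
$|m|\ge3$ it is the minimax order of the quadratic risk with clean
Gaussian data; see \cite[Theorem 4.1]{GHZ}.

\subsubsection*{Outliers with adversarial values}

Theorem \ref{main} is derived from a statement about outliers. We say that
a variable $Z$ is \emph{dominated by} $\G(\mu)$ if it takes its values in
$\X$ (and is an integer in the count models), and if
$\E[e^{\theta Z}]\le\int e^{\theta y}\,\G(\mu)(dy)$ for all real $\theta$.
This forces $\E[Z]=\mu$.

\begin{thrm}\label{outliers}
Consider one of the four cases above, with $\beta>1$ and
$\kappa\ge\kappa_0(\beta)$. Let $m$ be a partition of an interval $I$, let
$u\in\Sm$, and let $O\subset I$ be a fixed set. Let $Z_t$,
$t\in I\setminus O$, be independent, with $Z_t$ dominated by $\G(u_t)$.
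For every $x>0$, with probability at least $1-e^{-x}$,
$$
h_I^2(u,\hs)\le C\big\{|O|+\pen(m)+\rho_I+x\big\}
$$
simultaneously for all data vectors $Y\in\X^n$ that agree with $Z$ on
$I\setminus O$.
\end{thrm}

No estimator can avoid a term of order $|O|$, since the outliers may hide
a whole segment. The set $O$ may be random if it is independent of the
clean data. If instead $k$ positions are chosen after seeing the data, a
union bound only gives the result with $k\log(en/k)$ in place of $|O|$.

In case $\NB$, a negative binomial variable with mean $\mu$ and parameter
$\phi'\ge\phi$ is dominated by $\G(\mu)$. Theorem \ref{outliers} therefore
applies as soon as the working value $\phi$ is a lower bound for the true
one, the loss being measured in the working family.

\section{Exponential bounds}\label{expo}

In this section we fix an interval $I$, a level
$\mu\in\Lev\cap\X^\circ$ and a set $O\subset I$ of $k$ outliers. The
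variables $Z_t$, $t\in I\setminus O$, are independent and dominated by
$\G(\mu)$. For $B\subset I$ we define the statistic of the clean points,
$$
T_B=|B\setminus O|\;K(\bar Z_{B\setminus O},\mu),
$$
with $T_B=0$ if $B\subset O$. By convexity, $T_{B\cup B'}\le T_B+T_{B'}$
for disjoint $B$ and $B'$.

\subsection{Control of $T_B$}

The next lemma, and the peeling argument that follows it, are standard;
see for instance \cite{GC}.

\begin{lmm}\label{chernoff}
Enumerate some of the clean variables in a fixed order, and let $\bar Z_d$
be the mean of the first $d$. For all $a,d_0>0$,
$$
\P\big[\exists d\ge d_0:\ K(\bar Z_d,\mu)>a\big]\le2e^{-d_0a}.
$$
In particular $\P[T_B>x]\le2e^{-x}$ and
$\E[e^{\lambda(1+3\eps)T_B}]\le M$.
\end{lmm}

\begin{proof}
Consider deviations above $\mu$. If they can occur, there is $z>\mu$ in
$\X^\circ$ with $K(z,\mu)=a$. Let $\psi$ be the log-Laplace transform of
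$\G(\mu)$ and let $\theta=\int_\mu^zdw/V(w)>0$, so that
$\theta z-\psi(\theta)=a$. The process
$\exp\{d(\theta\bar Z_d-\psi(\theta))\}$ is a nonnegative supermartingale
started at $1$. It exceeds $e^{d_0a}$ if $\bar Z_d>z$ for some
$d\ge d_0$, and by the maximal inequality this has probability at most
$e^{-d_0a}$. Deviations below $\mu$ are handled in the same way. The
bound on the exponential moment follows by integrating the tail.
\end{proof}

When $\mu$ is small, about $1/\mu$ positions are needed to see one read.
We therefore set $r=\max(1,\lfloor1/\mu\rfloor)$ in the count models, and
$r=1$ otherwise. We cut $I$ into consecutive \emph{cells} of length $r$,
the last one being possibly shorter. For a cell $Q$, let
$$
\xi_Q=\max_BT_B+\mathbf 1_{\{r\ge2\}}\sum_{t\in Q\setminus O}Z_t,
$$
where $B$ ranges over the initial and the final subintervals of $Q$.

\begin{lmm}\label{cell}
For every cell $Q$, $\E[e^{c\xi_Q}]\le C$.
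\end{lmm}

\begin{proof}
For $r=1$ this follows from Lemma \ref{chernoff}. Let $r\ge2$, so that
$\mu\le1/2$ and $r\mu\le1$. Enumerate the clean points of $Q$ from one
end. Let $x\ge1$ and $D=r2^{-i}$ with $i\ge0$, and consider the event that
$dK(\bar Z_d,\mu)>x$ for some $d\in(D/2,D]$. By Lemma \ref{chernoff} its
probability is at most $2e^{-x/2}$. Since $dK(0,\mu)\le d\mu\le1$, the
event also requires a nonzero value among the first $\lfloor D\rfloor$
variables, so its probability is at most $D\mu\le2^{-i}$. Taking the
geometric mean of these bounds, and summing over $i$ and the two ends, we
get $\P[\max_BT_B>x]\le10e^{-x/4}$.

Next, if $e^\theta-1=\min(1,\phi)$, then
$\E[e^{\theta Z_t}]\le(1-\mu(e^\theta-1)/\phi)^{-\phi}\le e^{2\mu}$, with
the usual limit for $\phi=\infty$. Hence
$\E[\exp(\theta\sum_{Q\setminus O}Z_t)]\le e^2$. We conclude with the
Cauchy-Schwarz inequality.
\end{proof}

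\subsection{Exponential bound for anchored partitions}

Let $A\ge2$ be the constant of Proposition \ref{influence} below. An
interval $J\subset I$ is \emph{dense} if $|J|\le Ar|J\cap O|$. Let
$\Omega$ be the union of the cells that meet a dense interval. This set is
not random, and it contains $O$.

A minimal family of dense intervals with the same union as all dense
intervals covers each point at most twice. It thus has at most $2k$
members, of total length at most $2Ark$. An interval of length $\ell$
meets at most $\ell/r+2$ cells, so
\begin{equation}\label{zone}
\Omega\text{ consists of at most }4Ak\text{ cells.}
\end{equation}
Write intervals as $(a,b]$ with integer endpoints $a$ and $b$. The
\emph{anchors} are the endpoints of $I$ and of the cells of $\Omega$.
There are at most $8Ak+2$ of them.

A \emph{configuration} is a possibly empty family of disjoint intervals
whose endpoints are anchors, each with a partition in which one segment is
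marked. With $\kappa'=\kappa-\beta\log2$, we define
$$
\Xi=\sum_{Q\subset\Omega}\xi_Q,\qquad
U=\max\Big\{(1+3\eps)\sum_JT_J-\sum_{J\text{ unmarked}}
(\beta\log|J|+\kappa')\Big\},
$$
where the maximum is over configurations and $J$ ranges over their
segments. Both variables are nonnegative. The following bound does not
involve the length of $I$.

\begin{prpstn}\label{noise}
$\E[e^{c(U+\Xi)}]\le e^{C(k+1)}$.
\end{prpstn}

\begin{proof}
The $\xi_Q$ are independent, so $\E[e^{c\Xi}]\le e^{Ck}$ by Lemma
\ref{cell} and (\ref{zone}). We bound $e^{\lambda U}$ by a sum over
configurations. In each of them the $T_J$ are independent. A marked
partition of a given interval is determined by the two lists of lengths to
the left and to the right of the marked segment. By Lemma \ref{chernoff}
and (\ref{kappa}), this interval contributes a factor of at most
$$
M\bigg(\sum_{i\ge0}\Big(Me^{-\lambda\kappa'}
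\sum_{\ell\ge1}\ell^{-\lambda\beta}\Big)^i\bigg)^2\le4M.
$$
A family of disjoint intervals is determined by its sets of left and right
endpoints. Hence $\E[e^{\lambda U}]\le(16M)^{8Ak+2}$, and the
Cauchy-Schwarz inequality ends the proof.
\end{proof}

\section{Counterexamples and application}\label{appli}

\subsection{Comparison with other procedures}

Our estimator differs from that of \cite{CL13} in two ways: short segments
are allowed, and the penalty depends on the lengths. Neither change can be
dropped, and the threshold $1$ for $\beta$ is exact. Let $\hs^{(D)}$ be a
maximum-likelihood estimator among all step functions with at most $D$
segments. Put $\omega_n=\log n/\log\log n$ in case $\Poi$ and
$\omega_n=\log n$ in case $\NB$.

\begin{thrm}\label{negative}
Consider one of the count models.
\begin{enumerate}
\item[(i)] Let $k=k_n$ be integers with $\log n\le k\le n^{1/3}$. There
are product distributions $s$, and vectors $u$ with two segments, such
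that $h^2(s,u)=k$ and, as $n\to\infty$,
$$
\P\Big[\min_{1\le D\le n}h^2(s,\hs^{(D)})\ge c\,\omega_nk\Big]\to1.
$$
\item[(ii)] Let $k$ and $b$ be positive integers with $kb\le n$. There are
a product distribution $s$ and a constant vector $u$ such that
$h^2(s,u)=k$ and $h^2(s,\hs_m)\ge c(b-1)k$ for every partition $m$ whose
segments have length at least $b$.
\item[(iii)] Let the $Y_t$ be i.i.d.\ with distribution $\G(1)$. If the
penalty (\ref{pen}) is used with fixed $0\le\beta<1$ and $\kappa\ge0$,
then $\P[h^2(s,\hs)\ge cn]\to1$.
\end{enumerate}
\end{thrm}

The proof is in Section \ref{app-neg}. In situation (i), Corollary
\ref{oracle} gives a risk of at most $Ck$. The lower bound covers every
penalty that depends only on $|m|$, even one calibrated from the data by
the slope heuristic. We do not settle the case $\beta=1$.

\subsection{Segmentation of contaminated data}

Because outliers may become segments, $|\mh|$ does not estimate the number
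of segments of the clean signal. This agrees with \cite{FR}. That number
can however be read from $\hs$ with a moving-window scan in the spirit of
\cite{EK}. For $w\le t\le n-w$, put
$$
H_v(t)=\sum_{i=1}^wh^2(v_{t-w+i},v_{t+i}).
$$

\begin{crllr}
Consider one of the four cases above, with $\beta>1$ and
$\kappa\ge\kappa_0(\beta)$. Let $u\in\Sm$, and let the $Y_t$ be
independent with $s_t=(1-\alpha)\G(u_t)+\alpha\nu_t$, where the $\nu_t$
are arbitrary distributions on $\X$. With probability at least $1-1/n$,
every interval $I$ satisfies
$$
h_I^2(u,\hs)\le C\{\alpha|I|+D_I\log(en)\},
$$
where $D_I$ is the number of segments of $m$ that meet $I$.

Suppose also that consecutive levels of $u$ are at squared Hellinger
distance at least $\delta>0$, that $\alpha\le c\delta$, that
$w\ge C\log(en)/\delta$, and that all segments of $m$ have length at least
$5w$. Split the set $\{t:H_{\hs}(t)\ge\delta w/4\}$ at its gaps longer
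than $2w$. On the same event, there is exactly one group for each
change-point of $u$, and it lies within distance $w$ of that change-point.
\end{crllr}

\begin{proof}
We have $h^2(s_t,u_t)\le\alpha$. The first claim follows from Theorem
\ref{main} with $x=3\log n$, a union bound over intervals and the triangle
inequality. Applied to the two halves of the window, it gives
$$
\big|H_{\hs}(t)^{1/2}-H_u(t)^{1/2}\big|
\le C\{\alpha w+\log(en)\}^{1/2}<(\delta w)^{1/2}/2
$$
for suitable constants in the hypotheses. Finally $H_u(t)\ge\delta w$ at a
change-point, and $H_u(t)=0$ at distance at least $w$ from all
change-points.
\end{proof}

\section{Proof of Theorems \ref{main} and \ref{outliers}}\label{proofs}

\subsection{A constant signal with outliers}

We keep the notation of Section \ref{expo}, and $Y$ is any vector that
agrees with $Z$ on $I\setminus O$. For an interval $J\subset I$ we write
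$$
\ell=|J|,\qquad j=|J\cap O|,\qquad v=\bar Y_J,\qquad
\Gamma_J=\ell\,K(v,\mu).
$$
By (\ref{pyth}), $\Gamma_J$ is the gain in log-likelihood from fitting $v$
instead of $\mu$ on $J$. If $j=0$, then $\Gamma_J=T_J$. If $1\le j<\ell$,
we also write $g=\ell/j$, $y=\bar Y_{J\cap O}$ and
$z=\bar Y_{J\setminus O}$, so that
\begin{equation}\label{shift}
v-z=\frac{y-v}{g-1}.
\end{equation}

To \emph{isolate} the outliers of $J$ is to replace $J$ by $j$ singletons
and the remaining pieces, of which there are at most $j+1$. One of these
pieces costs no more than $J$ did. The logarithms of the lengths of the
others sum to at most $j\log(eg)$, by concavity and because
$i\mapsto i\log(e\ell/i)$ increases on $(0,\ell]$. So
\begin{equation}\label{isol}
\text{isolation increases the penalty by at most }\tfrac12j\Lambda(g),
\qquad\Lambda(g)=2\beta\log(eg)+4\kappa.
\end{equation}
After isolation one can fit $y$ on the outliers and $z$ elsewhere. By
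(\ref{pyth}), the contrast decreases by at least
$jK(y,v)+(\ell-j)K(z,v)$. We call $J$ \emph{stable} if $j\in\{0,\ell\}$ or
\begin{equation}\label{stable}
K(y,v)+(g-1)K(z,v)\le\Lambda(g).
\end{equation}
The next proposition is deterministic and is proved in Section
\ref{app-infl}. It improves the logarithmic bound (\ref{stable}) to a
constant cost per outlier.

\begin{prpstn}\label{influence}
There are constants $A\ge2$ and $C$, which do not depend on
$\mu\in\Lev\cap\X^\circ$, such that every stable interval $J$ has the
following properties.
\begin{enumerate}
\item[(i)] If $\ell>Arj$, then at least one of the following holds:
\begin{enumerate}
\item[(a)] $\Gamma_J\le(1+\eps)T_J+Cj$;
\item[(b)] $r=1$, $j\ge1$, $\ell\le CT_J$ and $j\Lambda(g)\le\eps T_J$.
\end{enumerate}
\item[(ii)] In the count models,
$\ell\min(1,v)\le Aj+4\sum_{t\in J\setminus O}Z_t$.
\end{enumerate}
\end{prpstn}

Let $\gamma_I$ be the contrast restricted to $I$. For a partition $m$ of
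$I$, define the criterion and its excess over the minimum by
$$
\crit_I(m)=\gamma_I(\hs_m)+\pen(m),\qquad
\ex_I(m)=\crit_I(m)-\min\crit_I .
$$

\begin{prpstn}\label{core}
Let $\mu\in\Lev$. There is a measurable function $W\ge0$ of
$(Z_t)_{t\in I\setminus O}$, which does not depend on the distribution of
these variables, such that $\E[e^W]\le e^{C(k+1)}$ and, for all values of
the outliers and all partitions $m$ of $I$,
$$
h_I^2(\mu,\hs_m)\le C\{\ex_I(m)+W\}.
$$
\end{prpstn}

\begin{proof}
Assume first that $\mu\in\X^\circ$. We never estimate $\min\crit_I$
itself. Instead we modify $m$ in several steps, and use only that the
excess remains nonnegative.

\medskip\noindent\emph{Step 1: reduction to stable segments.}
Let $m_1$ minimize $\gamma_I(\hs_{m'})+2\pen(m')$ over the refinements
$m'$ of $m$. By (\ref{isol}), all its segments are stable. Put
$\Delta=\gamma_I(\hs_m)-\gamma_I(\hs_{m_1})$. Then
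$\pen(m_1)-\pen(m)\le\Delta/2$, so
$0\le\ex_I(m_1)\le\ex_I(m)-\Delta/2$. Also
$\Delta\ge2h_I^2(\hs_{m_1},\hs_m)$ by (\ref{pyth}). Therefore
\begin{equation}\label{step1}
h_I^2(\hs_{m_1},\hs_m)\le\ex_I(m),\qquad\ex_I(m_1)\le\ex_I(m).
\end{equation}
We call a segment \emph{inner} if it is contained in $\Omega$, and
\emph{outer} otherwise.

\medskip\noindent\emph{Step 2: inner segments.}
If $r=1$, the inner segments of $m_1$ contribute at most
$|\Omega|\le4Ak$ to $h_I^2(\mu,\hs_{m_1})$. If $r\ge2$, we bound $h^2$ by
the total variation distance and compare both distributions with the Dirac
mass at $0$. This gives $h^2(\mu,v)\le\mu+\min(1,v)$. By (\ref{zone}) and
Proposition \ref{influence}(ii), in both cases
\begin{equation}\label{inner}
\sum_{J\in m_1\text{ inner}}|J|\,h^2(\mu,\bar Y_J)\le5Ak+4\Xi.
\end{equation}

\noindent\emph{Step 3: outer segments.}
An outer segment is not dense, so Proposition \ref{influence}(i) applies
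to it. Let $\mathcal B$ be the set of outer segments of $m_1$ that do not
satisfy (a). Let $m_2$ be obtained from $m_1$ by isolating the outliers of
each $J\in\mathcal B$. The new outer segments contain no outlier, so all
outer segments of $m_2$ satisfy (a). Put
$$
T=\sum_{J\in m_2\text{ outer}}T_J .
$$
The set $\mathcal B$ is empty unless $r=1$, and then
$\Xi=\sum_{t\in\Omega}T_{\{t\}}$. Subadditivity thus gives
$\sum_{J\in\mathcal B}T_J\le T+\Xi$. From (b), (\ref{isol}) and
(\ref{step1}),
\begin{equation}\label{ex2}
\ex_I(m_2)\le\ex_I(m)+\eps(T+\Xi).
\end{equation}
We bound $|J|h^2(\mu,\bar Y_J)$ by $|J|$ if $J\in\mathcal B$, and by
$\Gamma_J$ otherwise. This gives
\begin{equation}\label{outer}
\sum_{J\in m_1\text{ outer}}|J|\,h^2(\mu,\bar Y_J)\le C(T+\Xi+k).
\end{equation}
It remains to bound $T$.

\medskip\noindent\emph{Step 4: merging.}
A \emph{run} is a maximal sequence of consecutive outer segments of $m_2$.
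Mark a longest segment in each run, and put
$$
\Pi=\sum_{J\in m_2\text{ outer, unmarked}}(\beta\log|J|+\kappa').
$$
Now merge each run into one segment. A run of $p$ segments is at most
$p\le2^{p-1}$ times as long as its marked segment, so the penalty
decreases by at least $\Pi$. The level $\mu$ can be fitted on the merged
runs, so the contrast increases by at most the sum of the $\Gamma_J$ over
the outer segments. The excess of the merged partition is nonnegative.
With (a) and (\ref{ex2}), we obtain
\begin{equation}\label{merge}
\Pi\le\ex_I(m)+(1+2\eps)T+\eps\,\Xi+Ck.
\end{equation}

\noindent\emph{Step 5: anchoring.}
Let $(a,b]$ be the union of a run. If $a$ is not the left endpoint of $I$,
the point $a$ lies in an inner segment, hence in a cell $(a_0,a']$ of
$\Omega$. Remove $(a,a']$ from the run, and proceed symmetrically at $b$.
Only points of $\Omega$ are removed, so no segment of the run disappears.
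The trimmed runs form a configuration, and their segments are no longer
than before. The removed pieces are initial or final subintervals of cells
of $\Omega$, with at most one of each kind per cell. By subadditivity and
the definition of $U$,
$$
(1+3\eps)(T-2\Xi)\le\Pi+U .
$$
Together with (\ref{merge}), this gives
$\eps T\le\ex_I(m)+U+C\Xi+Ck$. We insert this in (\ref{outer}) and use
(\ref{inner}), (\ref{step1}) and the triangle inequality:
$$
h_I^2(\mu,\hs_m)\le C\{\ex_I(m)+U+\Xi+k\}.
$$
By Proposition \ref{noise}, we can take $W=c(U+\Xi)+k$.

\medskip
There remains the level $\mu=0$ in the count models, where $Z=0$ almost
surely. Apply the above to a small level $\mu'>0$ and to variables with
distribution $\G(\mu')$. They all vanish with probability at least $1/2$,
so the corresponding function $W$ is at most $C(k+1)+\log2$ at the zero
vector. Letting $\mu'\to0$ proves the claim, with $W$ equal to this
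constant at the zero vector and infinite elsewhere.
\end{proof}

\subsection{Proof of Theorem \ref{outliers}}

Let $\mh_I$ be the trace of $\mh$ on $I$. Cutting $\mh$ at the two ends of
$I$ increases its penalty by at most $\rho_I$. We compare $\hs$ with the
step function that equals $\hs$ outside $I$ and is optimal for $\crit_B$
on each $B\in m$. By the definition of $\mh$,
$$
\gamma_I(\hs)+\pen(\mh_I)\le\sum_{B\in m}\min\crit_B+\rho_I .
$$
Let $m'$ be the coarsest common refinement of $\mh_I$ and $m$, and let
$m'_B$ be its trace on $B\in m$. Each segment of $m'$ shares its right
endpoint with a segment of $\mh_I$ or of $m$ that contains it. Hence
$\pen(m')\le\pen(\mh_I)+\pen(m)$. By (\ref{pyth}),
$\gamma_I(\hs)\ge\gamma_I(\hs_{m'})+2h_I^2(\hs_{m'},\hs)$. It follows that
$$
2h_I^2(\hs_{m'},\hs)+\sum_{B\in m}\ex_B(m'_B)\le\pen(m)+\rho_I .
$$
The vector $u$ is constant on each $B\in m$, so Proposition \ref{core}
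applies on $B$ with outlier set $O\cap B$. Let $W_O$ be the sum of the
resulting variables, which are independent. Then
\begin{equation}\label{WO}
h_I^2(u,\hs)\le C\{\pen(m)+\rho_I+W_O\},\qquad
\E[e^{W_O}]\le e^{C_0(|O|+|m|)},
\end{equation}
for a constant $C_0$, and $W_O$ depends only on the data in
$I\setminus O$. Since $|m|\le\pen(m)$, Markov's inequality ends the
proof.\qed

\subsection{Proof of Theorem \ref{main}}

The first inequality in (\ref{WO}) is deterministic and holds for every
$O\subset I$. We may thus replace $W_O$ in it by
$F=\min_{O\subset I}W_O\big((Y_t)_{t\in I\setminus O}\big)$.

For $t\in I$, let $f_t$ and $p_t$ be densities of $s_t$ and $\G(u_t)$ with
respect to a common measure, and let $h_t^2=h^2(s_t,u_t)$. Write
$f_t=a_t+b_t$ with $a_t=f_t\mathbf 1_{\{f_t\le4p_t\}}$. On the set
$\{f_t>4p_t\}$ we have $f_t\le4(\sqrt{f_t}-\sqrt{p_t})^2$ and
$2f_t-p_t>0$. Therefore $\int b_t\le8h_t^2$ and
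$$
\int\frac{a_t^2}{p_t}
=\int_{\{f_t\le4p_t\}}\Big(2f_t-p_t+\frac{(f_t-p_t)^2}{p_t}\Big)
\le1+18h_t^2 .
$$
Expand $\prod_t(a_t+b_t)$ according to the set $O$ of indices where $b_t$
is chosen, and bound $F$ by $W_O$ in the corresponding term. Then use the
Cauchy-Schwarz inequality and (\ref{WO}) under the densities $p_t$:
\begin{align*}
\E[e^{F/2}]
&\le\sum_{O\subset I}\ \prod_{t\in O}(8h_t^2)
 \int e^{W_O/2}\prod_{t\in I\setminus O}a_t\\
&\le\sum_{O\subset I}e^{C_0(|O|+|m|)/2}\prod_{t\in O}(8h_t^2)
 \prod_{t\in I\setminus O}(1+18h_t^2)^{1/2}\\
&\le e^{C_0|m|/2}\prod_{t\in I}\big(1+(9+8e^{C_0/2})h_t^2\big)
 \ \le\ e^{C\{|m|+h_I^2(s,u)\}}.
\end{align*}
With probability at least $1-e^{-x}$, we thus have
$F\le C\{|m|+h_I^2(s,u)+x\}$. The theorem follows from
$h_I^2(s,\hs)\le2h_I^2(s,u)+2h_I^2(u,\hs)$.\qed

\section{Appendices}\label{app}

\subsection{Proof of Proposition \ref{influence}}\label{app-infl}

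If $j=0$, then (a) and (ii) are immediate. If $\ell\le Aj$, then (i) is
void and (ii) is immediate. So we assume $j\ge1$ and $g>A\ge2$. Fix
$\eta\in(0,1/8)$ with $(1-4\eta)^{-1}<1+\eps$. The constant $A$ is chosen
last, large enough for the finitely many requirements below.

Put $\theta(x)=\int_\mu^xdw/V(w)$, which is the derivative of
$K(\cdot,\mu)$. For $v\in\X^\circ$,
\begin{equation}\label{theta}
K(v,\mu)=\int_\mu^v\theta(w)\,dw,\qquad
\theta(v)^2=2\int_\mu^v\frac{\theta(w)}{V(w)}\,dw .
\end{equation}
To obtain (a), it is enough to show that
\begin{equation}\label{goal}
\theta(v)(v-z)\le4\eta K(v,\mu)+C/g .
\end{equation}
Indeed, by convexity the left-hand side is at least $K(v,\mu)-K(z,\mu)$.
Multiplying by $\ell$ gives
$(1-4\eta)\Gamma_J\le\frac A{A-1}T_J+Cj$, which implies (a) for $A$ large.

\subsubsection*{Poisson and negative binomial cases}

If $v=0$, then $z=0$ and $\Gamma_J=\frac g{g-1}T_J$, so (a) and (ii) hold.
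Let $v>0$ and $\Lambda=\Lambda(g)\le C\log(eg)$. We first show that
\begin{equation}\label{size}
-C_1\sqrt{gV(v)}\le y-v\le C_1\big(1+\sqrt{gV(v)}\big),
\end{equation}
where $C_1$ depends only on $\beta$, $\kappa$ and $\phi$. Recall that
$K(y,v)\le\Lambda$ by (\ref{stable}).

\begin{itemize}
\item Suppose $y\le v$. Since $V$ increases, $K(y,v)\ge(v-y)^2/(2V(v))$.
This gives the lower bound.

\item Suppose $y>v\ge g^{-1/2}$. We have $V(w)\le w^2V(v)/v^2$ for
$w\ge v$, and $x-1-\log x\ge(\sqrt x-1)^2$. Hence
$K(y,v)\ge(\sqrt y-\sqrt v)^2v/V(v)$, and so
$$
y-v\le2\sqrt{\Lambda V(v)}+\Lambda\frac{V(v)}v
=\sqrt{V(v)}\Big(2\sqrt\Lambda+\Lambda\sqrt{1/v+1/\phi}\Big)
\le C_1\sqrt{gV(v)} .
$$

\item Suppose $y>v$ and $v<g^{-1/2}$. Either $y\le2e$, or
$$
\Lambda\ge\int_v^e\frac{y/2}{w(1+e/\phi)}\,dw
\ge\frac{y\log(eg)}{4(1+e/\phi)} .
$$
In both cases $y\le C_1$.
\end{itemize}

By (\ref{shift}) and (\ref{size}), for $A$ large,
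\begin{equation}\label{relative}
g\min(1,v)\ge A\quad\Longrightarrow\quad
\frac{|v-z|}v\le2C_1\Big(\frac1{gv}+\sqrt{\frac1{gv}+\frac1{g\phi}}\Big)
\le\eta .
\end{equation}
This proves (ii): either $\ell\min(1,v)\le Aj$, or $z\ge v/2$ and then
$\ell v\le4(\ell-j)z$.

We now prove (\ref{goal}) when $g>Ar$, so that (a) always holds in the
count models.

Suppose $v\ge2\mu$. Since $r\min(1,2\mu)\ge1$, (\ref{relative}) applies.
The function $\theta$ is concave, so
$K(v,\mu)\ge\theta(v)(v-\mu)/2\ge\theta(v)v/4$. Thus
$\theta(v)(v-z)\le4\eta K(v,\mu)$.

Suppose $v<2\mu$. Then $V(w)\ge V(v)/4$ for $w$ between $\mu$ and $v$, and
(\ref{theta}) gives $\theta(v)^2V(v)\le8K(v,\mu)$. Moreover
$\theta(v)\le1$. We use the upper bound in (\ref{size}) if
$\theta(v)\ge0$, and the lower bound otherwise. In both cases
$$
\theta(v)(v-z)\le\frac{2C_1}g\Big(1+\sqrt{8gK(v,\mu)}\Big)
\le4\eta K(v,\mu)+\frac Cg .
$$

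\subsubsection*{General exponential family}

Choose $\delta>0$ such that the closed $2\delta$-neighborhood of $\Lev$ is
contained in $\X^\circ$. On this neighborhood, $0<V_-\le V\le V_+<\infty$
for some constants $V_\pm$.

Suppose $|v-\mu|\le\delta$. If $|y-v|\ge\delta$, convexity gives
$K(y,v)\ge\delta|y-v|/(2V_+)$. So in any case
$|y-v|\le\delta+2V_+\Lambda(g)/\delta\le C\sqrt g$. By (\ref{theta}),
$\theta(v)^2\le2K(v,\mu)/V_-$. Hence
$\theta(v)(v-z)\le C\sqrt{K(v,\mu)/g}$, which implies (\ref{goal}).

Suppose $|v-\mu|>\delta$. If we had $|z-\mu|\le\delta/2$, then
$K(z,v)\ge\delta^2/(8V_+)$. For $A$ large this contradicts (\ref{stable}),
because $\Lambda(g)/g\to0$ as $g\to\infty$. So $|z-\mu|>\delta/2$, and
$$
T_J=(\ell-j)K(z,\mu)\ge\frac{\ell\,\delta^2}{16V_+}.
$$
Finally $j\Lambda(g)=\ell\Lambda(g)/g\le\eps T_J$ for $A$ large. This is
(b).

\subsubsection*{Gaussian and gamma cases}

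The function $K$ is invariant under translations in the Gaussian family,
and under dilations in the gamma family. We may therefore assume $\mu=0$,
respectively $\mu=1$, and apply the previous case with
$\Lev=\{\mu\}$.\qed

\subsection{Proof of Theorem \ref{negative}}\label{app-neg}

Let $p(y)$ be the probability of the integer $y$ under $\G(1)$. For fixed
$x>0$ and $y\to\infty$, we have $K(y,x)\sim y\log y$ in case $\Poi$, and
$K(y,x)\sim y\log(1+\phi/x)$ in case $\NB$. By Stirling's formula,
$-\log p(y)\sim K(y,1)$. We also use that $h^2(x,z)$ increases as $z$
moves away from $x$.

\subsubsection*{Selection of the number of segments}

Let $n$ be large, and let $g$ be the largest integer with
$K(g,1)+g\le(\log n)/100$. It is of order $\omega_n$. The first $kg$
observations are deterministic, and form $k$ blocks $(g,0,\dots,0)$ of
length $g$. The others are i.i.d.\ with distribution $\G(1)$. If $u$
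equals $0$ on the blocks and $1$ afterwards, then $h^2(s,u)=k$.

Choose integers $y_n$ with $K(y_n,1)\sim(\log n)/4$. Since
$\log(1+\phi/2)\ge\frac12\log(1+\phi)$, we have $K(y_n,2)\ge(\log n)/10$
for $n$ large. With probability tending to $1$, the set
$S=\{t>kg:Y_t=y_n\}$ has at least $\sqrt n$ elements. We work on this
event, fix $D$, and write $v=\hs^{(D)}$.

If $v_t>2$ on at least half of $S$, then $h^2(s,v)\ge c\sqrt n\ge ckg$.
Otherwise, we claim that $v$ is constant on more than half of the blocks.
If this were false, we could replace $v$ by $1$ on the blocks, and by
$y_n$ at $\lceil k/5\rceil$ points of $S$ where $v_t\le2$. The number of
change-points would change by at most $-k/2+1+2\lceil k/5\rceil\le0$.
Since $K(0,1)\le1$, the contrast would change by at most
$$
k\{K(g,1)+g\}-\frac k5K(y_n,2)
\le k\log n\Big(\frac1{100}-\frac1{50}\Big)<0 .
$$
This contradicts the definition of $\hs^{(D)}$, and the claim follows.

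Consider a segment $J$ of $v$ that contains exactly $i\ge1$ whole blocks.
On $J$, $v$ equals $\bar Y_J\ge ig/|J|$. If $\bar Y_J\ge1/6$, the zeros of
these blocks contribute at least $i(g-1)h^2(0,1/6)$ to the loss. If
$\bar Y_J<1/6$, then $|J|>6ig$, while at most $(i+2)g\le3ig$ points of $J$
lie in the blocks. The other points then contribute at least
$3ig\,h^2(1,1/6)$. Summing over $J$ gives $h^2(s,v)\ge ckg$, which proves
(i).

\subsubsection*{Minimal length}

Let $Y_t=n$ for $t\in\{b,2b,\dots,kb\}$ and $Y_t=0$ otherwise, and let
$u=0$. A segment of length at least $b$ that contains $j\ge1$ nonzero
values has mean at least $1$, and contains at least $j(b-1)/2$ zeros. So
$h^2(s,\hs_m)\ge\frac12k(b-1)h^2(0,1)$, which proves (ii).

\subsubsection*{Small penalty}

Since $\beta<1$, we can fix an integer $y$ such that $p=p(y)$ satisfies
$K(y,1)\ge\beta\log(e/p)+2\kappa+2$. Let $N$ be the number of observations
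equal to $y$, so that $N/n\to p$ in probability. Compare $\hs$ with the
vector equal to $y$ at these positions and to $1$ elsewhere. By
(\ref{pyth}) and (\ref{isol}), with probability tending to $1$,
$$
\sum_{J\in\mh}|J|K(\bar Y_J,1)
\ge N\Big\{K(y,1)-\beta\log\frac{en}N-2\kappa\Big\}-\beta\log n-\kappa
\ge pn .
$$
Choose $R>0$ with $\E[(K(Y_1,1)-R)_+]\le p/5$. The ratio
$K(x,1)/h^2(x,1)$ has a finite limit at $x=1$, so it is bounded on the
compact set $\{x:K(x,1)\le2R\}$. Hence, for all $x\ge0$,
$$
K(x,1)\le Ch^2(x,1)+2(K(x,1)-R)_+ .
$$
The last term is convex in $x$. By Jensen's inequality and the law of
large numbers, with probability tending to $1$,
$$
pn\le Ch^2(s,\hs)+2\sum_{t=1}^n(K(Y_t,1)-R)_+\le Ch^2(s,\hs)+pn/2 .
$$
This proves (iii).\qed

\end{document}
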